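# A Sixth-Power Latency–Backlog Law for Satellite-Terrestrial Scheduling with Constant Workload on Generic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ground station with a time-averaged energy budget needs an energy reserve, measured by its virtual queue backlog, because satellite passes are irregular. In random environments with strictly convex costs, the best excess cost at backlog $B$ is typically of order $B^{-2}$. On a circular orbit, however, passes are generated by a rotation of the two-dimensional torus. We determine the tradeoff caused by the orbit alone. We assume one fixed-size task per covered slot, curved visibility footprints, station budgets that bind at interior CPU frequencies, and a satellite budget that never binds. For almost every rotation, if the network has a bottleneck, such as a coverage gap, the optimal long-run excess latency is $B^{-6+o(1)}$. A feedback scheme attains this rate while learning the transmission latencies and keeping every backlog at most $B$ at all times. The lower bound holds even for schedulers that know the mean latencies and all future passes. The main tool is an eighth-moment discrepancy bound for toral rotations.

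**Index Terms**—Satellite-terrestrial integrated networks, energy-constrained scheduling, virtual queues, optimal tradeoffs, discrepancy, toral rotations.

## 1 Introduction

Low Earth orbit (LEO) satellites send observation tasks to whichever ground stations (GSs) are in sight. Gao *et al.* [1] studied how to route these tasks and choose CPU frequencies under time-averaged energy budgets, when transmission latencies must be learned from feedback and offline history. Their scheme, TRDBL, has virtual queue backlog $O(V)$ and a regret bound whose non-vanishing part is $O(1/V)$.

In [1], the set of accessible GSs changes because the satellite moves, but the law of this motion is never used. This suggests a question: *how much latency must be given up at backlog $B$ when the only irregularity in the workload comes from the orbit?* The backlog has a physical meaning. If it never exceeds $B$, then a battery of capacity $B$, recharged at the budget rate, suffices.

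Three difficulties arise. The *first* is that the visibility sequence is neither periodic nor mixing, so neither a finite frame nor a central limit theorem describes it. The *second* is that a hard backlog limit is sensitive to rare stretches with unusually many passes. Knowing the typical fluctuation is therefore not enough. The *third* is that the future is predictable, so a lower bound cannot rest on surprising the scheduler.

Our results concern the constant-workload model of Section 3, with curved footprints (Assumption 1) and interior optimal frequencies (Assumption 2). They hold for almost every rotation vector.

- **Fluctuation of Visibility:** The number of visible slots among $N$ consecutive ones deviates from its mean by $O(N^{1/4+\epsilon})$ in the $L^8$ norm over the starting phase.
- **Algorithm Design:** We give a scheme, *TREF* (Task scheduling and Resource allocation with Exponential Feedback), with backlog at most $B$ and long-run regret $O(B^{-6+\epsilon})$.
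- **Optimality:** With a bottleneck, every scheme has long-run regret $\Omega(B^{-6}/\log^{12}B)$. Over $T$ slots, the best common bound on cumulative regret and backlog is then $T^{1/7+o(1)}$. Already with one GS, TRDBL has long-run regret $\Omega(B^{-3/2}/\log^3B)$.
- **Consequences for Network Design:** Suppose the mean latencies are known. Without a bottleneck, a bounded backlog gives zero long-run regret. If instead the slot length divides the orbital period, the long-run regret can be made $O(\exp(-B^{1-\epsilon}))$ for almost every value of the remaining frequency.

Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4 and 5 present TREF and the main theorems. Section 6 gives the comparisons, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Works on Cost–Backlog Tradeoffs:** The drift-plus-penalty method gives excess cost $O(1/B)$ [2]. For random channels and strictly convex power costs, Berry and Gallager [3] proved a lower bound of order $B^{-2}$. Neely [4] matched it up to logarithms for multiuser downlinks, and Srivastava and Koksal [5] obtained a similar rate for energy harvesting. We take from [3] the idea of steering a queue toward the middle of its range, and from [4] the use of an exponential restoring force.

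**Works on Orbits and Discrepancy:** Rombouts *et al.* [6] model LEO motion as a flow on a torus and compute coverage statistics with the ergodic theorem. Dolgopyat and Fayad [7] proved that visits of a random two-dimensional rotation to a randomly scaled strictly convex analytic body fluctuate on the scale $N^{1/4}$. The exponent $1/4$ and its origin in resonant Fourier modes come from their work. Their result is a limit in distribution, and their survey asks about large deviations, including for fixed parameters [8, Question 17]. For the related count of lattice points in a translated convex domain, Huxley [9] bounded the fourth moment.

**Works on Online Learning:** Berthet and Perchet [10] showed that strongly convex objectives with interior optima can be learned at fast rates from bandit feedback. Shivaswamy and Joachims [11] studied bandits with offline history. Our learning term follows these ideas, and we claim no novelty for it.

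**Novelty of This Work:** To our knowledge, the optimal tradeoff under quasi-periodic visibility and the eighth-moment bound are both new. Table 1 compares the rates. Its rows concern different models. In particular, [1] allows random workloads and a binding satellite budget, which we do not.

TABLE 1. Long-run excess cost at backlog $B$

| | Source of fluctuation | Upper bound | Lower bound |
|---|---|---|---|
| [1], [2] | General stochastic | $O(B^{-1})$ | |
| [3], [4] | Random channels and arrivals | $B^{-2+o(1)}$ | $\Omega(B^{-2})$ |
| This work | Generic orbit with a bottleneck | $B^{-6+o(1)}$ | $B^{-6-o(1)}$ |

## 3 System Model

### 3.1 Orbit and Visibility

One satellite serves the GSs $\mathcal M=\{1,\dots,M\}$ in slots $t=0,1,\dots$. On a circular orbit, its position over the Earth is determined by two angles: its phase along the orbit, and the Earth's rotation relative to the orbital plane. Both advance uniformly, so on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$,
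$$z_t=z_0+t\alpha,\qquad \mathcal M(t)=\{m: z_t\in\Omega_m\}.\tag{1}$$
Here $\mathcal M(t)$ is the accessible set and $\Omega_m$ is the *footprint* of GS $m$. The phase $z_0$ is uniform on $\mathbb T^2$.

**Assumption 1.** Each $\Omega_m$ is a closed domain bounded by finitely many disjoint smooth simple closed curves of nowhere vanishing curvature. Curves of different footprints meet in finitely many points.

For example, take a GS strictly inside the latitude band of the ground track, with a small enough visibility radius. Its footprint consists of two nearly elliptical analytic ovals.

For $A\subseteq\mathcal M$, the *cell* of $A$ is the set of phases with accessible set $A$, and $\mu_A$ is its area. A *region* $G$ is a union of cells, and $|G|$ is its area.

### 3.2 Latency and Energy

In each slot with $\mathcal M(t)\ne\emptyset$, one task of unit size must be sent to an accessible GS. Let $I_m(t)$ indicate that GS $m$ receives it. As in [1], a frequency $F\in[f_{\min},f_{\max}]$, where $f_{\min}>0$, costs energy $e=\kappa_mL_mF^2$ and time $L_m/F$. Equivalently, the scheduler picks $e\in[e_m^{\min},e_m^{\max}]$, and the task latency is
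$$D(t)=W_m(t)+g_m(e),\qquad g_m(e)=(\kappa_mL_m^3/e)^{1/2}.\tag{2}$$
In uncovered slots, $D(t)=0$.

The transmission latencies $W_m(t)\in[w_{\min},w_{\max}]$ are i.i.d. over slots, independent of $z_0$, and have unknown means $w_m$. The value $W_m(t)$ is revealed after GS $m$ is chosen. There are also $H_m\ge0$ independent offline samples from the same law, and $H_{\min}=\min_mH_m$. The other parameters and the phase are known. The satellite's own budget is assumed large enough for any transmission.

Let $E_m(t)$ be the energy used by GS $m$, and let $\gamma_m>0$ be its time-averaged budget. The virtual queue of [1] is
$$Q_m(t+1)=[Q_m(t)-\gamma_m]^++E_m(t),\qquad Q_m(0)=0.\tag{3}$$

### 3.3 Problem Formulation

A *plan* assigns to each nonempty $A$ a probability vector $(\theta_m(A))_{m\in A}$. Its *loads* are $x_m=\sum_{A\ni m}\mu_A\theta_m(A)$. Spending $\gamma_m/x_m$ on each task gives mean latency per slot
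$$\Phi_w(x)=\sum_m\Big(w_mx_m+(\kappa_mL_m^3/\gamma_m)^{1/2}x_m^{3/2}\Big).\tag{4}$$
This function is strongly convex on $[0,1]^M$. Let $x^*$ be its minimizer over all load vectors, and let $\Phi^*=\Phi_w(x^*)$.

**Assumption 2.** For a known $\sigma>0$, the vector $x=x^*$ is positive and satisfies
$$e_m^{\min}+\sigma\le\gamma_m/x_m\le e_m^{\max}-\sigma\qquad\text{for all }m.\tag{5}$$

Thus every GS is used, and its budget binds at an interior frequency. Put $e_m^*=\gamma_m/x_m^*$. By Lemma 2 in Appendix C, $\Phi^*$ is the least long-run latency compatible with the time-averaged budgets. We measure regret against it:
$$Reg(T)=\frac1T\sum_{t<T}\mathbb E[D(t)]-\Phi^*.\tag{6}$$

For $U\subseteq\mathcal M$, write $\Omega_U=\bigcup_{m\in U}\Omega_m$. A nonempty $U$ is a *bottleneck* if
$$\sum_{m\in U}x_m^*=|\Omega_U|<1.$$
Such a group takes every task it can see, but does not always see the satellite. If coverage has any gap, then $\mathcal M$ itself is a bottleneck.

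Throughout, $c$, $C$ and $B_0$ denote positive constants that may change from line to line. They may depend on the network, on $\alpha$ and on $\epsilon$, but not on $B$, $T$, $V$ or the $H_m$.

## 4 Algorithm Design

### 4.1 Learning and Scheduling

TREF recomputes a plan from empirical means at doubling times. It needs no exploration bonus, because (5) keeps every load positive. Following the plan at random would create fluctuations of order $\sqrt N$, which would exceed those of the orbit. TREF therefore rounds the plan deterministically with credit counters, as in the chairman assignment problem [12].

### 4.2 Online Control

Each GS tracks its signed overspending $Y_m(t)=\sum_{s<t}(E_m(s)-\gamma_m)$. Given a backlog limit $B$, set
$$J=\lceil3\log_2B\rceil,\qquad b=\frac{B}{3(J+1)},\qquad u(y)=\sigma\,\mathrm{sgn}(y)\min\{1,2^{|y|/b-J}\}.\tag{7}$$
The correction $u$ has size about $B^{-3}$ near zero. It doubles whenever $|y|$ grows by $b$, until it reaches $\sigma$.

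**Algorithm 1** TREF

Set all credits $d_{m,A}$ to zero. In each slot $t$:

1. If $t\in\{0,1,2,4,8,\dots\}$, let $\hat w_m$ be the mean of all offline and online samples of GS $m$, or $w_{\min}$ if there are none. Choose a plan $\theta$ whose loads $x$ minimize $\Phi_{\hat w}$ subject to (5).
2. If $A=\mathcal M(t)$ is nonempty, add $\theta_m(A)$ to $d_{m,A}$ for each $m\in A$. Send the task to a GS $m\in A$ with the largest $d_{m,A}$, and subtract one from that credit.
3. The chosen GS spends energy $\gamma_m/x_m-u(Y_m(t))$.

The energy in step 3 is admissible by (5).

### 4.3 Computational Complexity

TREF uses $O(M)$ arithmetic operations per slot and solves $O(\log T)$ convex programs in total. Of the orbit, it needs only the cell areas and the current accessible set.

## 5 Performance Analysis

### 5.1 Fluctuation of Visibility

Write $S_nf(z)=\sum_{t=0}^{n-1}f(z+t\alpha)$. Norms are taken over $z\in\mathbb T^2$, and $\|\cdot\|_\infty$ is the supremum.

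**Theorem 1.** Under Assumption 1, the following holds for almost every $\alpha$. For every region $G$, with $\chi=1_G-|G|$, every $\epsilon>0$ and every $N\ge1$,
$$\Big\|\max_{n\le N}|S_n\chi|\Big\|_8\le CN^{1/4+\epsilon},\qquad \|S_N\chi\|_\infty\le CN^{2/3}.\tag{8}$$

Appendix A contains the proof.

**Remark 1:** For a fixed typical $\alpha$, a deviation of $yN^{1/4}$ therefore has probability $O(N^{\epsilon}y^{-8})$. This is an upper bound in the direction of [8, Question 17]. It does not give the asymptotics asked for there.

### 5.2 Energy Consumption Constraints

**Theorem 2.** Under Assumptions 1 and 2, for almost every $\alpha$ and all $B\ge B_0$, TREF satisfies $|Y_m(t)|\le B/3$ and $Q_m(t)\le B$ for all $m$ and $t$, on every sample path.

Appendix B contains the proof. In particular, every time-averaged budget is met.

### 5.3 Regret Bound

**Theorem 3.** Under Assumptions 1 and 2, for almost every $\alpha$ and all $\epsilon>0$, $B\ge B_0$ and $T\ge1$, TREF satisfies
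$$Reg(T)\le C\left(\frac1{B^{6-\epsilon}}+\frac BT+\frac1T\log\Big(1+\frac{T}{1+H_{\min}}\Big)\right).\tag{9}$$

Appendix C contains the proof.

**Remark 2:** The argument needs the eighth moment. With a $p$-th moment in (8), corrections of size $u$ contribute about $u^{2-p/4}b^{-3p/4}$ to the bound. For $p=4$ this gives only about $B^{-3}$. For $p=8$, corrections of every size contribute about $b^{-6}$.

### 5.4 Lower Bound

**Theorem 4.** Suppose Assumptions 1 and 2 hold and a bottleneck exists. For almost every $\alpha$, all $B\ge B_0$ and all $T\ge1$, consider any scheme, possibly knowing $w$, such that $\frac1T\sum_{t<T}\mathbb E[Q_m(t)]\le B$ and $\mathbb E[Q_m(T)]\le B$ for all $m$. Then
$$Reg(T)\ge\frac{c}{B^6\log^{12}B}-\frac{CB}{T}.\tag{10}$$

Appendix D contains the proof.

**Corollary 1.** Under Assumptions 1 and 2, with a bottleneck and for almost every $\alpha$:

1. The least value of $\limsup_TReg(T)$ among schemes with backlog at most $B$ is $B^{-6+o(1)}$.
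2. The least $K$ for which some scheme has both $T\cdot Reg(T)\le K$ and backlog at most $K$ up to time $T$ is $T^{1/7+o(1)}$.

*Proof.* For the first claim, let $T\to\infty$ in (9) and (10). For the second, take $B=T^{1/7}$ in (9). Conversely, (10) with $B=\max\{K,B_0\}$ gives $B^7\log^{12}B\ge cT$. ∎

**Remark 3:** Theorem 4 allows $w$ to be known, so no amount of offline history changes these exponents.

## 6 Analytical Comparisons

We compare schemes and network designs analytically and report no simulations. Appendix E proves the three propositions below.

### 6.1 TREF vs. TRDBL

With a single GS there is no routing decision, and TRDBL reduces to its frequency rule [1, (27)].

**Proposition 1.** Let $M=1$ and $|\Omega_1|<1$, and suppose Assumptions 1 and 2 hold. For almost every $\alpha$ and all large $V$, TRDBL has $cV\le Q_1(t)\le CV$ for all large $t$, and
$$\liminf_{T\to\infty}Reg(T)\ge cV^{-3/2}\log^{-3}V.$$

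On such a network, a long-run regret $\delta$ requires backlog at least $\delta^{-2/3+o(1)}$ under TRDBL. Under TREF, $\delta^{-1/6+o(1)}$ suffices.

### 6.2 Networks without a Bottleneck

**Proposition 2.** Suppose Assumptions 1 and 2 hold, $w$ is known, and there is no bottleneck. For almost every $\alpha$, some scheme has $Q_m(t)\le C$ for all $m,t$ and $Reg(T)\le C/T$.

Hence, for known $w$, the sixth-power law holds exactly when there is a bottleneck.

### 6.3 Locking the Slot Clock to the Orbit

Choose the slot length so that one revolution lasts exactly $q$ slots, that is, $\alpha_1=1/q$. The phase then stays on $q$ circles $\{v+i/q\}\times\mathbb T$, $0\le i<q$. Let $z_0$ be uniform on their union, and define $\mu_A$ and $\Phi^*$ from this law.

**Proposition 3.** In this setting, suppose Assumptions 1 and 2 hold and $w$ is known. For almost every $\alpha_2$, all $\epsilon\in(0,1)$ and all $B\ge B_0$, some scheme has backlog at most $B$ and
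$$Reg(T)\le C\exp(-B^{1-\epsilon})+CB/T.$$

## 7 Conclusion

For a constant workload, curved footprints, interior frequencies and a bottleneck, the latency cost of a backlog limit $B$ is $B^{-6+o(1)}$ for almost every rotation vector. The constants are not explicit, and the results do not certify any particular $\alpha$. We have not treated a binding satellite budget or random task sizes. We expect independent workload noise to restore the inverse-square law for large $B$.

## Appendix A: Proof of Theorem 1

Let $|k|$ be the maximum norm, $\langle y\rangle$ the distance from $y$ to $\mathbb Z$, and $\hat f(k)=\int f(z)\exp(-2\pi ik\cdot z)\,dz$. Let $\Sigma$ be the union of the boundary curves, with arclength measure $\varsigma$.

By van der Corput's lemma [13, Ch. VIII], a smooth density on a compact smooth arc of nonvanishing curvature has Fourier transform $O(|k|^{-1/2})$. Both $\varsigma$ and the partial derivatives of $1_G$ are finite sums of such measures. Hence, for $k\ne0$,
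$$|\hat\varsigma(k)|\le C|k|^{-1/2},\qquad|\hat1_G(k)|\le C|k|^{-3/2}.\tag{11}$$

Fix $\epsilon\in(0,1)$ and let $n\ge8$. The letter $R$ ranges over powers of two.

**Step 1: Small divisors.** By Borel–Cantelli, almost every $\alpha$ satisfies $\langle k\cdot\alpha\rangle\ge c|k|^{-2-\epsilon/2}$ for all $k\neq0$. The points $k\cdot\alpha$ with $|k|<2R$ are then $cR^{-2-\epsilon/2}$-separated modulo one. Summing a harmonic series gives $\sum_{0<|k|<2R}\langle k\cdot\alpha\rangle^{-1}\le CR^{2+\epsilon}$. Thus, if $f$ has frequencies in $0<|k|<2R$,
$$\|S_nf\|_\infty\le CR^{2+\epsilon}\max_k|\hat f(k)|.\tag{12}$$

**Step 2: The boundary layer.** Let $\varphi$ be a smooth probability density supported on the unit disc and positive inside it. Let $\varphi_r$ be the periodization of $r^2\varphi(rz)$. Then $|\hat\varphi_r(k)|\le C_j(1+|k|/r)^{-j}$ for every $j$.

Put $h=1_G-1_G*\varphi_n$. It has mean zero, is bounded by one, and vanishes at distance more than $1/n$ from $\Sigma$. So $\|h\|_2^2\le C/n$.

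Take $r=n^{2/3}$. Since $1/n\le1/(2r)$, we have $|h|\le Cr^{-1}\varsigma*\varphi_r$ pointwise. Applying (11) and (12) to each dyadic shell of this majorant gives $\|S_nh\|_\infty\le C(n/r+r^{1/2+\epsilon})$. Also, when $(z,\alpha)$ is uniform, the points $z+t\alpha$ are pairwise independent. Therefore
$$\|S_nh\|_\infty\le Cn^{1/3+\epsilon},\qquad\int\|S_nh\|_2^2\,d\alpha=n\|h\|_2^2\le C.\tag{13}$$

**Step 3: Frequency shells.** Let $f_R$ be the part of $1_G*\varphi_n$ with frequencies $R\le|k|<2R$. It is real, and $\chi=h+\sum_Rf_R$. By (11) and (12),
$$\|S_nf_R\|_\infty\le C_jR^{1/2+\epsilon}(1+R/n)^{-j}.\tag{14}$$
Summing over $R$ and adding (13), with $\epsilon\le1/6$, proves the second bound in (8).

By (14), the shells with $R<\sqrt n$ contribute $O(n^{1/4+\epsilon})$ in total, and those with $R>n^{1+\epsilon}$ contribute $O(1)$. For the remaining shells we claim
$$\int\|S_nf_R\|_4^4\,d\alpha\le Cn^{2+2\epsilon}R^{-2}\qquad(\sqrt n\le R\le n^{1+\epsilon}).\tag{15}$$

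**Step 4: Proof of (15).** Expand the fourth power as a sum over times $0\le t_1,\dots,t_4<n$.

The terms with four equal times sum to $n\|f_R\|_4^4$. By (11), $\|f_R\|_2^2\le C/R$. As $f_R$ is a difference of square partial Fourier sums of a bounded function, $\|f_R\|_\infty\le C\log^2(2R)$. These terms therefore total at most $CnR^{-1}\log^4n$, which is within (15).

For any other tuple, put $a=(t_1-t_4,t_2-t_4,t_3-t_4)\ne0$. Integration over $(z,\alpha)$ keeps only frequencies with $\sum k_i=0$ and $\sum t_ik_i=0$. These equations constrain the two coordinates of the $k_i$ separately. So they have at most $\nu(a)^2$ solutions in the shell, where
$$\nu(a)=\#\{v\in\mathbb Z^3:|v|\le2R,\ a\cdot v=0\}.$$
Each solution contributes at most $CR^{-6}$, and each $a$ comes from at most $n$ tuples. It suffices to show
$$\sum_{0<|a|\le n}\nu(a)^2\le CR^4n\log n.\tag{16}$$

Let $a'$ be the primitive vector in the direction of $a$. The planar lattice $\mathbb Z^3\cap a^\perp$ has covolume comparable to $|a'|$. By Minkowski's theorem, its shortest nonzero vector has length $s(a)\le C\sqrt n$. Counting in a reduced basis gives
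$$\nu(a)\le C\big(1+R/s(a)+R^2/|a'|\big).$$

Each $a'$ comes from at most $n/|a'|$ vectors $a$, so
$$\sum_a|a'|^{-2}\le n\sum_{0<|a'|\le n}|a'|^{-3}\le Cn\log n.$$
A shortest vector $v$ is primitive. By the same lattice count, at most $C(1+n+n^2/|v|)\le Cn^2/|v|$ vectors $a$ are orthogonal to it. Hence
$$\sum_as(a)^{-2}\le Cn^2\sum_{0<|v|\le C\sqrt n}|v|^{-3}\le Cn^2\log n.$$
The left side of (16) is thus at most $C(n^3+R^2n^2\log n+R^4n\log n)$. Since $R^2\ge n$, this proves (16) and (15).

**Step 5: Interpolation.** Restrict $n$ to powers of two. For each $n$, (15) concerns $O(\log n)$ shells. By Markov's inequality and Borel–Cantelli, almost every $\alpha$ satisfies
$$\|S_nh\|_2^2\le Cn^\epsilon,\qquad\|S_nf_R\|_4^4\le Cn^{2+3\epsilon}R^{-2}$$
for all such $n$ and $R$. Combining these with (13) and (14),
$$\|S_nh\|_8^8\le\|S_nh\|_\infty^6\|S_nh\|_2^2\le Cn^{2+O(\epsilon)},$$
$$\|S_nf_R\|_8^8\le\|S_nf_R\|_\infty^4\|S_nf_R\|_4^4\le Cn^{2+O(\epsilon)}.$$
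Summing the pieces and renaming $\epsilon$ gives $\|S_n\chi\|_8\le Cn^{1/4+\epsilon}$.

**Step 6: The maximum.** We may assume that $N$ is a power of two. Each initial segment of $[0,N)$ is a union of aligned dyadic blocks, at most one of each length. There are $N/2^j$ blocks of length $2^j$, so
$$\Big\|\max_{n\le N}|S_n\chi|\Big\|_8\le C\sum_{2^j\le N}(N/2^j)^{1/8}\,2^{j(1/4+\epsilon)}\le CN^{1/4+\epsilon}.$$
There are finitely many regions, and countably many values of $\epsilon$ suffice. ∎

## Appendix B: Proof of Theorem 2

Extend the orbit to negative times. Let $\Delta_n(t)$ be the maximum of
$$\Big|\sum_{\tau\in\mathcal I}\big(1\{\mathcal M(\tau)=A\}-\mu_A\big)\Big|$$
over all $A$ and all intervals $\mathcal I\subseteq[t-n,t)$. Put $\Gamma_n(t)=(1+\Delta_n(t))\log(2n)$, which is nondecreasing in $n$. By Theorem 1,
$$\mathbb E[\Gamma_n(t)^8]\le Cn^{2+\epsilon},\qquad\Gamma_n(t)\le Cn^{3/4}.\tag{17}$$

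For each $A$, the credits sum to zero after every slot. The chosen credit is positive before one is subtracted. Hence all credits stay in $(-1,M)$.

Let $x(\tau)$ be the loads in force in slot $\tau$. Consider a subinterval of $[t-n,t)$ on which the plan is constant. There, the number of tasks sent to GS $m$ differs from $\sum_\tau\theta_m(\mathcal M(\tau))$ by a bounded change of credits, where $\theta_m(A)=0$ for $m\notin A$. This sum in turn differs from $\sum_\tau x_m(\tau)$ by at most $C\Delta_n(t)$. An interval of length $n$ contains $O(\log2n)$ replanning times, so
$$\Big|\sum_{\tau=t-n}^{t-1}\big(I_m(\tau)-x_m(\tau)\big)\Big|+\Big|\sum_{\tau=t-n}^{t-1}\frac{\gamma_m}{x_m(\tau)}\big(I_m(\tau)-x_m(\tau)\big)\Big|\le C\Gamma_n(t).\tag{18}$$

Write $u_j=\sigma2^{j-J}$.

**Lemma 1.** Let $B\ge B_0$ and $1\le j\le J$. If $|Y_m(t)|\ge(j+1)b$, then $\Gamma_n(t)\ge c(b+u_jn)$ for some $n\ge1$.

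*Proof.* Suppose $Y_m(t)>0$; the other case is symmetric. Take the largest $n$ such that $Y_m\ge jb$ throughout $[t-n,t]$. Since $Y_m(0)=0$ and the increments are bounded, $Y_m(t-n)\le jb+C$. For large $B$, it follows that $n\ge1$ and $Y_m(t)-Y_m(t-n)\ge b/2$.

The increment in slot $\tau$ is
$$\frac{\gamma_m}{x_m(\tau)}\big(I_m(\tau)-x_m(\tau)\big)-u(Y_m(\tau))I_m(\tau).$$
On this interval $u(Y_m(\tau))\ge u_j$, and $x_m(\tau)\ge c$ by (5). So (18) gives
$$b/2\le C\Gamma_n(t)-u_j\big(cn-C\Gamma_n(t)\big).$$
Since $u_j\le\sigma$, the lemma follows. ∎

Take $j=J$. For large $B$, we have $Cn^{3/4}<c(b+\sigma n)$ for every $n$. By (17) and Lemma 1, $|Y_m(t)|<(J+1)b=B/3$. Unrolling (3),
$$Q_m(t)\le\gamma_m+\max_{s\le t}\big(Y_m(t)-Y_m(s)\big)\le\gamma_m+2B/3\le B.\qquad∎$$

## Appendix C: Proof of Theorem 3

Define
$$\lambda_m=-g_m'(e_m^*)>0,\qquad p_m=w_m+g_m(e_m^*)+\lambda_me_m^*,\qquad p_A=\min_{m\in A}p_m.$$
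If the task of slot $t$ goes to GS $m$ with energy $e$, put
$$\ell(t)=\big(p_m-p_{\mathcal M(t)}\big)+\big[g_m(e)-g_m(e_m^*)+\lambda_m(e-e_m^*)\big].$$
In uncovered slots put $\ell(t)=0$. The first term is nonnegative. The bracket lies between $c(e-e_m^*)^2$ and $C(e-e_m^*)^2$.

**Lemma 2.** Every scheme satisfies
$$T\cdot Reg(T)=\sum_{t<T}\mathbb E[\ell(t)]-\sum_m\lambda_m\mathbb E[Y_m(T)].\tag{19}$$

*Proof.* We have $p=\nabla\Phi_w(x^*)$. By optimality, $x^*$ minimizes $p\cdot x$ over all load vectors. Hence
$$\sum_{A\ne\emptyset}\mu_Ap_A=p\cdot x^*=\Phi^*+\sum_m\lambda_m\gamma_m.\tag{20}$$
Given the decision, a task has mean latency $w_m+g_m(e)=\ell(t)+p_{\mathcal M(t)}-\lambda_me$. Take expectations, use $\mathbb P(\mathcal M(t)=A)=\mu_A$, and sum over $t$. ∎

Under TREF, the last term of (19) is $O(B)$ by Theorem 2. It remains to bound the sum of $\mathbb E[\ell(t)]$.

**Decomposition.** Let $\hat w(t)$ be the estimate in force in slot $t$, and write $x=x(t)$. The vector $x^*$ is feasible in step 1 of TREF. By strong convexity,
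$$c|x-x^*|^2\le\Phi_w(x)-\Phi^*\le(w-\hat w(t))\cdot(x-x^*).$$
So both $|x-x^*|^2$ and $\Phi_w(x)-\Phi^*$ are $O(|\hat w(t)-w|^2)$. By (20) and convexity,
$$\sum_{A\neq\emptyset}\mu_A\sum_{m\in A}\theta_m(A)(p_m-p_A)=p\cdot(x-x^*)\le\Phi_w(x)-\Phi^*.$$
All summands are nonnegative. Thus each inner sum with $\mu_A>0$ is $O(|\hat w(t)-w|^2)$. Cells of zero area are almost surely never visited.

Since the credits are bounded, replacing the actual choices by the planned fractions changes the sum of the first terms of $\ell(t)$ by $O(1)$. The bracket in $\ell(t)$ is at most $C(|x-x^*|^2+u(Y_m(t))^2)$. Therefore
$$\sum_{t<T}\ell(t)\le C+C\sum_{t<T}\Big(|\hat w(t)-w|^2+\sum_mu(Y_m(t))^2\Big).\tag{21}$$

**Learning cost.** By (17) and (18), at a replanning time $\tau$ each GS has at least $H_{\min}+c\tau-C$ samples on every path. The successive samples of GS $m$ are i.i.d., because each decision precedes the observation. Their running means $\bar W_n$ form a reverse martingale, so Doob's inequality gives $\mathbb E[\sup_{n\ge n_0}(\bar W_n-w_m)^2]\le C/n_0$. The last replanning time is at least $t/2$, and the estimates are bounded. Hence
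$$\mathbb E|\hat w(t)-w|^2\le\frac{C}{1+H_{\min}+t}.\tag{22}$$

**Control cost.** Apply Lemma 1, round $n$ up to a power of two $N$, and use Markov's inequality with (17):
$$\mathbb P\big(|Y_m(t)|\ge(j+1)b\big)\le C\sum_{N}\frac{N^{2+\epsilon}}{(b+u_jN)^8}\le\frac{C}{b^8}\Big(\frac b{u_j}\Big)^{2+\epsilon}.$$
If $|y|<2b$, then $|u(y)|\le u_2\le CB^{-3}$. If $|y|<(j+2)b$, then $|u(y)|\le4u_j$. Also $u_j\ge cB^{-3}$ and $b\ge cB/\log B$. So
$$\mathbb E[u(Y_m(t))^2]\le CB^{-6}+C\sum_{j=1}^Jb^{-6}(b/u_j)^{\epsilon}\le CB^{-6+5\epsilon}.\tag{23}$$
Insert (21)–(23) into (19) and rename $\epsilon$. ∎

## Appendix D: Proof of Theorem 4

The proof finds a Fourier mode of the workload that oscillates too slowly for the queues to absorb.

**Lemma 3.** Let $G$ be a region with $0<|G|<1$. For almost every $\alpha$ and every sufficiently large power of two $R$, some $k\ne0$ satisfies
$$|\hat1_G(k)|\ge cR^{-3/2},\qquad\langle k\cdot\alpha\rangle\le R^{-2}\log^2R.$$

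*Proof.* Choose $y\in\mathbb R^2$ with $|G\triangle(G+y)|>0$. By the triangle inequality, $|G\triangle(G+y/R)|\ge c/R$. Parseval's identity gives
$$\sum_{k\ne0}|\hat1_G(k)|^2\min\{1,|k|^2/R^2\}\ge c/R.$$

By (11), the terms with $|k|\le R/K$ or $|k|\ge KR$ sum to at most $C/(KR)$. The terms whose coordinates have greatest common divisor $d$ sum to at most
$$Cd^{-3}\sum_{k'\ne0}|k'|^{-3}\min\{1,d^2|k'|^2/R^2\}\le C/(d^2R).$$
So those with $d>K$ also total at most $C/(KR)$.

Fix a large $K$ and discard all these terms. At most $CR^2$ terms remain, each has $|\hat1_G(k)|^2\le CR^{-3}$, and their sum is at least $c/R$. Hence at least $cR^2$ of them have $|\hat1_G(k)|\ge cR^{-3/2}$. A line through the origin contains at most $2K$ of these vectors, so we can keep $cR^2$ pairwise nonparallel ones.

For uniform $\alpha$, the corresponding values $k\cdot\alpha$ are uniform modulo one and pairwise independent. The expected number within $R^{-2}\log^2R$ of an integer is at least $c\log^2R$. By Chebyshev's inequality, there is none with probability at most $C/\log^2R$. This is summable over powers of two, so Borel–Cantelli applies. ∎

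For a process $X$, write $\overline X=\frac1T\sum_{t<T}\mathbb E[X(t)]$. Let $\omega_m(t)=[\gamma_m-Q_m(t)]^+$. By (3), $Q_m(T)=Y_m(T)+\sum_{t<T}\omega_m(t)$. So (19) becomes
$$\rho:=\overline\ell+\sum_m\lambda_m\overline{\omega_m}=Reg(T)+\frac1T\sum_m\lambda_m\mathbb E[Q_m(T)].\tag{24}$$
Note that $0\le\rho\le C$.

Let $U$ be a bottleneck and $G=\Omega_U$. Define
$$Z(t)=\sum_{m\in U}\frac{Q_m(t)}{e_m^*},\qquad\zeta(t)=1_G(z_t)-\sum_{m\in U}I_m(t)\ge0,$$
$$\xi(t)=\sum_{m\in U}\Big(\frac{E_m(t)+\omega_m(t)}{e_m^*}-I_m(t)\Big).$$
Since $\sum_{m\in U}\gamma_m/e_m^*=|G|$,
$$Z(t+1)-Z(t)=1_G(z_t)-|G|+\xi(t)-\zeta(t).\tag{25}$$

We have $|\xi(t)|\le C\sqrt{\ell(t)}+C\sum_m\omega_m(t)$, so $\overline{|\xi|}\le C\sqrt\rho$. Averaging (25) and using $Z(T)\ge0=Z(0)$ gives $\overline\zeta\le\overline\xi\le C\sqrt\rho$.

Now multiply (25) by $\exp(-2\pi ik\cdot z_t)$, with $k\ne0$, and average. The visibility term gives exactly $\hat1_G(k)$. On the left, subtract any constant $Z_0\ge0$ from $Z$ and sum by parts. The multiplier changes by at most $2\pi\langle k\cdot\alpha\rangle$ per slot, so
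$$|\hat1_G(k)|\le2\pi\langle k\cdot\alpha\rangle\,\overline{|Z-Z_0|}+\frac{\mathbb E[Z(T)]+2Z_0}{T}+C\sqrt\rho.\tag{26}$$

Take $Z_0=0$. Take $k$ from Lemma 3, with $R$ within a factor of two of $K'B^2\log^4B$. If the constant $K'$ is large and $B\ge B_0$, the first term on the right is at most half of the left side. Squaring and using (24),
$$cR^{-3}\le(B/T)^2+\rho\le(B/T)^2+Reg(T)+CB/T.$$
For $B\le T$ this gives (10). For $B>T$, (10) follows from $\rho\ge0$ after enlarging $C$. ∎

## Appendix E: Proofs of the Propositions

**Proof of Proposition 1.** Drop the GS index. TRDBL spends $\psi(Q(t)/V)$ on a task, where $\psi(y)$ minimizes $g(e)+ye$ over the admissible energies. The function $\psi$ is nonincreasing, with $\psi(\lambda)=e^*$ and $\psi'(\lambda)<0$. Thus
$$\psi(2\lambda)|\Omega|<\gamma<\psi(\lambda/2)|\Omega|.$$

By the uniform bound in (8), there is an $n$, independent of large $V$, such that every window of $n$ slots has three properties:

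- It contains a visible slot.
- If $Q\ge2\lambda V$ throughout, then $Q$ falls by at least one.
- If $Q\le\lambda V/2$ throughout, then $Q$ rises by at least one.

The increments of $Q$ are bounded. So $Q\le2\lambda V+C$ always, and $Q\ge\lambda V/2-C$ eventually.

On $[0,3\lambda]$ we have $|\psi(y)-e^*|\ge c|y-\lambda|$. Hence $|Q(t)-\lambda V|\le CV\sqrt{\ell(t)}$ in visible slots. For $T\ge n$, each slot before $T$ is within $n$ slots of a visible slot before $T$. Therefore $\overline{|Q-\lambda V|}\le CV\sqrt\rho+C$.

Apply (26) with $Z_0=\lambda V/e^*$, and take $k$ from Lemma 3 with $R$ of order $\sqrt V\log V$. Then $\langle k\cdot\alpha\rangle\le C/V$, and
$$cV^{-3/4}\log^{-3/2}V\le\sqrt\rho+1/V+V/T.$$
For large $V$, the term $1/V$ can be absorbed on the left. Let $T\to\infty$ and use (24). ∎

**Proof of Proposition 2.** Without a bottleneck, the closed set $\Omega_{\mathcal M}$ has area one, so every slot is covered. Since all loads are positive, $\sum_{m\in U}x_m^*<|\Omega_U|$ for every proper nonempty $U$.

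By (8), there is a frame length $n$ with $nx_m^*\ge2$ for all $m$ and the following property. For every proper nonempty $U$, each frame has at least $n\sum_{m\in U}x_m^*+2M$ slots with phase in $\Omega_U$.

Choose integer vectors $y^i$ with $\sum_my_m^i=in$ and $|y_m^i-inx_m^*|<1$. In frame $i$, request $y_m^{i+1}-y_m^i$ tasks for GS $m$. These requests are nonnegative, sum to $n$, and satisfy Hall's condition. They can therefore be met exactly, using the known phases of the frame.

Spend $e_m^*$ on each task at GS $m$. Then $|\sum_{t<T}I_m(t)-Tx_m^*|\le C$ for all $T$. So $Y_m$ and $Q_m$ are bounded, and the expected total latency is at most $T\Phi^*+C$. ∎

**Proof of Proposition 3.** We use Khinchin's theorem (see [8, Theorem 6]). For almost every circle rotation, the number of visits to an arc in $n$ steps differs from $n$ times its length by $O(\log^{1+\epsilon}2n)$, uniformly over arcs.

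The boundary curves have nonvanishing curvature, so each cell meets each of the $q$ circles in finitely many arcs and points. Applying the theorem to the rotation $q\alpha_2$ gives $\Delta_n(t)\le C\log^{1+\epsilon}2n$.

Run steps 2 and 3 of TREF with a fixed optimal plan and with $u(y)=\eta\,\mathrm{sgn}(y)$, where $\eta=\exp(-B^{1-\epsilon})$. There is no replanning, so (18) holds with $1+\Delta_n(t)$ in place of $\Gamma_n(t)$.

Suppose $|Y_m(t)|\ge B/3$. Apply the argument of Lemma 1 to the last run on which $Y_m$ keeps its sign. It gives some $n\ge1$ with
$$B+\eta n\le C\log^{1+\epsilon}2n.$$
If $n\le\eta^{-2}$, the right side is $O(B^{1-\epsilon^2})$. If $n>\eta^{-2}$, the left side exceeds $B+\sqrt n$. Both cases are impossible for large $B$.

Thus $|Y_m|<B/3$, and $Q_m\le B$ as in Appendix B. Finally, (19) and (21) with $\hat w=w$ give $Reg(T)\le C\eta^2+CB/T$. ∎
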